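# Unimodal Bandits without Smoothness or Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Combes and Proutière showed that regret $O(\sqrt{T\log T})$ is achievable on $[0,1]$ when the expected reward is a fixed unimodal function with a power-like peak of unknown exponent. We extend their theorem to rewards that change over time, with no loss in the rate. If the reward function changes at most $S-1$ times, we obtain regret $O(\sqrt{ST\log(eT/S)})$ against the best arm of each round. This holds in every fixed dimension, without knowledge of $S$ or of the shape of the peaks. We prove a matching lower bound for all $2\le S\le T$. In particular, a single change makes the factor $\sqrt{\log T}$ unavoidable. The upper bound comes from an inequality valid for every sequence of reward functions, which also covers gradual drift and corruption. The algorithm rests on a sequential test that searches logarithmically many spatial scales for the regret cost of one.

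## 1 Introduction

In a continuum-armed bandit problem, a decision maker repeatedly picks an arm $x$ and observes a noisy reward of mean $\mu(x)$. Combes and Proutière [8] treat unimodal functions on $[0,1]$ whose increments away from the maximizer $x^\star$ are comparable to those of $|x-x^\star|^\xi$. Their main theorem bounds the regret of the Stochastic Pentachotomy algorithm by $O(\sqrt{T\log T})$, although the algorithm does not know $\xi$. That algorithm discards arms permanently, so one displacement of the peak can make its regret linear.

We introduce the Stochastic Challenge (SC) algorithm, whose only input is the horizon $T$. Theorem 4.2 bounds its regret on an arbitrary sequence of reward functions. For a constant sequence it gives $O(\sqrt{T\log T})$, under a weaker hypothesis than that of [8] and in any fixed dimension. For $S$ stationary pieces and total corruption $\eta$, both unknown, it gives
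$$O\big(\sqrt{ST\log T}+\eta\log T\big).$$
Without corruption, a variant SC′ attains $O(\sqrt{ST\log(eT/S)})$ for all $S$ simultaneously. For $S\ge2$ no algorithm does better, even if it knows $S$ and the peaks are triangles of known slope.

To our knowledge, this is the first determination of the exact minimax order for this problem. We do not lower the stationary rate of [8]. Corollary 5.3 shows that any algorithm which lowers it is suboptimal when one change is allowed.

**Related work.** For stationary rewards, Bull [4] obtains regret $\sqrt T$ up to logarithmic factors in several dimensions without knowing the smoothness. For convex functions of one variable, logarithmic factors were recently removed from the optimization error [5]. Changing unimodal rewards are considered in [9, 18].

With finitely many arms, Auer, Gajane and Ortner [2] adapt to an unknown $S$ by retesting arms at random times. Wei and Luo [17] turn multi-scale retesting into a general reduction. For smooth strongly concave rewards of total variation $V$, Wang [16] uses it to attain the rate $V^{1/3}T^{2/3}$ of [3], up to logarithms, without knowing $V$. Liu et al. [13] obtain $\widetilde O(\sqrt{ST})$ for convex losses with known $S$. Changing Lipschitz rewards have the slower rate $\widetilde O(S^{1/3}T^{2/3})$ [14], and corrupted Lipschitz rewards are studied in [12].

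The reduction of [17] needs an explicit regret bound for its base algorithm, which here depends on unknown parameters. It also loses logarithmic factors. Such techniques may yield $\sqrt{ST}\,\mathrm{polylog}(T)$ in our setting, but they do not give the exact order.

We borrow the random schedule of blocks from [2, 17], proposals at geometrically spaced radii from [11], and curved stopping boundaries from sequential analysis [15]. SC′ uses the bandit-over-bandit method of [6]. The lower bound hides a change in a random time window, as in [10], and also hides its spatial scale.

## 2 Problem Formulation and Notation

The set of arms is $\mathcal X=[0,1]^d$, with the supremum norm $\|\cdot\|$, and the horizon is $T\ge2$. Rewards lie in $[0,1]$. Given the past and the selected arm $x$, the reward in round $t$ has a law depending only on $(t,x)$, with measurable mean $\mu_t(x)$. These laws are fixed in advance. The regret of a possibly randomized algorithm $\pi$ is
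$$R^\pi(T)=\sum_{t=1}^T\big(\mu_t^\star-\mathbb E[\mu_t(x^\pi(t))]\big),\qquad \mu_t^\star=\sup_x\mu_t(x).$$

**Definition 2.1.** Let $\kappa\ge1$ and $\xi>0$. The class $\mathcal G(\kappa,\xi)$ consists of the measurable functions $G:\mathcal X\to[0,1]$ for which some $z\in\mathcal X$ satisfies
$$G(x)\le\kappa r^\xi G(y)\quad\text{whenever } 0\le r\le2\text{ and }\|x-z\|\le r\|y-z\|.\tag{1}$$
A *peak* is a reward function $b-G$, with $b$ constant and $G\in\mathcal G(\kappa,\xi)$. We write $\mathcal M(S)$ for the set of sequences of peaks with at most $S-1$ changes.

Taking $r=0$ gives $G(z)=0$. If $C_1\|x-z\|^\xi\le G(x)\le C_2\|x-z\|^\xi$, then (1) holds with $\kappa=C_2/C_1$. The conditions defining the class $\mathcal U(C_1,C_2)$ of [8] imply these two inequalities, so its members are peaks. A peak need not be continuous, or monotone on either side of $z$.

**Notation.** Let $L=\lceil\log_2T\rceil$. For integers $k\ge0$, set
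$$\delta_k=2^{-k},\qquad M_k=256L4^k,\qquad N_k=4M_k,\qquad u_k=\delta_kN_k=\sqrt{N_0N_k}=N_0/\delta_k .$$
The letters $c$ and $K$ denote positive constants that depend only on $(d,\kappa,\xi)$ and may change from line to line.

## 3 Stochastic Challenge Algorithms

SC works in phases. Each phase has a *leader* $x$, which is played by default, and a *level* $m$. At random times the leader is challenged by a test $\mathrm{CT}_k(x)$ with $k\le m$, which looks for an arm that is better by at least $\delta_k$.

**Algorithm 1 (SC).** Start with any leader and level $0$. A phase with leader $x$ and level $m$ runs as follows.

1. For each $k\in\{0,\dots,m\}$, cut the next $N_m$ rounds into consecutive *blocks of level $k$*, of length $N_k$. A block is *opened* if the phase reaches its first round.
2. When opened, a block of level $k$ becomes *active* independently with probability $2^{k-m-2}=u_k/(4u_m)$. It then receives its own copy of $\mathrm{CT}_k(x)$, which is abandoned if unfinished when the block ends.
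3. Give each round to the test of the shortest active block containing it. Play $x$ if there is no such block, or if that test has finished.
4. When a block of level $k$ ends and its test has accepted an arm $y$, end the phase. The next phase has leader $y$ and level $k$. We call this a *move of level $k$*. Ties go to the shortest block.
5. If no move occurs within $N_m$ rounds, the next phase has leader $x$ and level $m+1$.

All tests are discarded when their phase ends, and the algorithm stops after round $T$.

### 3.1 $\mathrm{CT}_k$: A Sequential Test for Challenging the Leader

To *compare* an arm $y$ with $x$ in round $t$, play one of the two, chosen by a fair coin, and observe the reward $X$. The *score* is $2X-1$ if $y$ was played and $1-2X$ otherwise. It lies in $[-1,1]$ and has conditional mean $\mu_t(y)-\mu_t(x)$.

Write $\delta=\delta_k$ and $M=M_k$. The test $\mathrm{CT}_k(x)$ has three steps, and all its random draws are independent.

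(i) *Candidates.* Draw $H\ge1$ with $\mathbb P[H=h]=1/(h(h+1))$. For each integer $j$ with $(H-1)L\le j<HL$, draw $v_j$ uniformly from the shell $\{v:2^{-j-1}<\|v\|\le2^{-j}\}$. Set $y_j=x+v_j$ if this point lies in $\mathcal X$, and $y_j=x$ otherwise.

(ii) *Screening.* Treat the candidates in turn. For each one, first pause, playing $x$ for a number of rounds uniform on $\{1,\dots,4^k\}$. Then compare the candidate with $x$ repeatedly. Reject it at the first $s\ge1$ for which the sum of its $s$ scores is at most
$$9\delta s-4(s/\delta^2)^{1/4}.$$
Interrupt the screening after $Z$ rounds in total, where $Z$ is uniform on $\{1,\dots,M\}$. If its $Z$-th round was a comparison, *select* the candidate compared in that round. If that round was a pause, or the list was already exhausted, finish without accepting.

(iii) *Confirmation.* Compare the selected arm with $x$ another $M$ times. Finish without accepting if the sum of these new scores ever falls below $-2\delta M$. Otherwise accept the arm if the final sum is at least $4\delta M$.

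The test takes at most $2M$ rounds. Because of the random interruption, the expected time spent confirming a candidate is at most the expected time that $M$ rounds of screening would spend on it.

### 3.2 SC′: A Variant for Very Frequent Changes

For $T<256$, SC′ is SC. Otherwise let $n$ be the largest power of two not exceeding $T^{1/4}$, and let $Q=\log_2n$. Cut time into periods of length $n$, and play arbitrarily in the leftover rounds. For $h\in\{2,4,\dots,n\}$, let $\mathrm{SC}[h]$ be the rule that starts a new copy of SC with horizon $h$ every $h$ rounds.

Initially, each period is independently a *trial* with probability $T^{-1/2}$. A trial runs $\mathrm{SC}[h]$ for a uniformly chosen $h$. All other periods are given to a single copy of SC with horizon $T$.

Let $Y(a)$ be the total reward in the first $a$ periods. Let $\widehat Y_h(a)$ be $Q\sqrt T$ times the total reward of the trials of $h$ among them. An *alarm* occurs at the first $a$ with
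$$\max_h\widehat Y_h(a)\ge Y(a)+3T^{0.9}.$$
After an alarm, Exp3 [1] chooses which $\mathrm{SC}[h]$ to run in each remaining period. Its feedback is the average reward of the period.

## 4 Performance Analysis of the Stochastic Challenge Algorithms

### 4.1 Risk, Power and Cost of $\mathrm{CT}_k$

**Theorem 4.1.** *Run $\mathrm{CT}_k(x)$, with $k<L$, on a fixed sequence of rounds, possibly too short for it to finish. Write $\delta=\delta_k$.*

*(i) At all times, the sum of all its scores is at least $-u_k$.*

*Suppose further that $G\in\mathcal G(\kappa,\xi)$ and $0\le\varepsilon\le1/256$, and that in each of these rounds there are $b_t\in\mathbb R$ and $\eta_t\ge0$ with*
$$|\mu_t(y)-b_t+G(y)|\le\varepsilon G(y)+\delta/4+\eta_t\quad\text{for all }y\in\mathcal X.$$
*Put $\eta=\sum_t\eta_t$, $\Delta=G(x)$ and $K_0=\max(4,\kappa2^\xi)$.*

*(ii) If $\varepsilon\Delta\le\delta/4$ and $\eta\le u_k/8$, the probability of accepting an arm $y$ with $G(y)>\Delta-\delta$ is at most $\exp(-128L)$.*

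*(iii) If $32\delta\le\Delta<64\delta$, $\eta\le1/(2\delta)$ and at least $2M_k$ rounds are available, an arm is accepted with probability at least $p=p(d,\kappa,\xi)>0$.*

*(iv) Call $y$ far if $G(y)>K_0\Delta$. The expected sum of $G(y)$ over all comparisons of far arms $y$ is at most $K/\delta+12\eta$.*

The bound in (iv) has no factor $L$, although $L$ candidates are screened. This saving lets SC run tests at up to $L$ levels without an extra logarithm in its regret.

### 4.2 Regret Upper Bounds

**Theorem 4.2.** *There are $\varepsilon,K>0$, depending only on $(d,\kappa,\xi)$, with the following property. Partition $\{1,\dots,T\}$ into intervals $J_1,\dots,J_S$ of lengths $\tau_1,\dots,\tau_S$. Let $G_i\in\mathcal G(\kappa,\xi)$, $b_t\in\mathbb R$ and $\eta_t\ge0$ satisfy*
$$|\mu_t(x)-b_t+G_i(x)|\le\varepsilon G_i(x)+\sqrt{L/\tau_i}+\eta_t\qquad(t\in J_i,\ x\in\mathcal X).\tag{2}$$
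*Then*
$$R^{\mathrm{SC}}(T)\le K\Big(\sum_{i=1}^S\sqrt{L\tau_i}+L\sum_{t=1}^T\eta_t\Big).$$

Every sequence satisfies (2) for suitable $\eta_t$, and the algorithm uses none of the objects in (2). Taking $S=1$ and $\eta_t=0$ recovers the regret order of [8]. Other choices give the following bounds.

**Corollary 4.3.** *SC satisfies all of the following.*

*(i) If $\sum_t\|\mu_t-f_t\|_\infty\le\eta$ for some $(f_t)\in\mathcal M(S)$, then $R^{\mathrm{SC}}(T)\le K(\sqrt{STL}+L\eta)$.*

*(ii) If every $\mu_t$ is a peak and $V=\sum_{t<T}\|\mu_{t+1}-\mu_t\|_\infty$, then*
$$R^{\mathrm{SC}}(T)\le K\big(\sqrt{TL}+(LV)^{1/3}T^{2/3}\big).$$

*(iii) If $\mu_t(x)=b_t-C\|x-z_t\|^\xi$ with $C>0$ and $z_t\in\mathcal X$, and $P=\sum_{t<T}\|z_{t+1}-z_t\|$, then*
$$R^{\mathrm{SC}}(T)\le K\Big(\sqrt{TL}+(LC^{1/\xi}P)^{\frac{\xi}{2\xi+1}}\,T^{\frac{\xi+1}{2\xi+1}}\Big).$$

On $\mathcal M(S)$, SC′ replaces $\log T$ by $\log(eT/S)$.

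**Theorem 4.4.** *For all $1\le S\le T$ and every sequence in $\mathcal M(S)$,*
$$R^{\mathrm{SC}'}(T)\le K\sqrt{ST\log(eT/S)}.$$

## 5 Fundamental Performance Limits

In this section rewards are Bernoulli. We assume either that $\xi<2$, or that $\xi\ge2$ and $\kappa\ge2\cdot6^\xi$. Let $z_0$ be the center of $\mathcal X$, and let $f_0(x)=\frac12-\frac14\|x-z_0\|^\xi$.

**Theorem 5.1.** *There is an integer $n_0=n_0(\xi)\ge3$ such that, for $T\ge n_0$ and $1\le\rho\le T^{3/4}$, some probability distribution on $\mathcal M(2)$ has the following property. For any algorithm, its regret $R_0$ on the constant sequence $f_0$ and its average regret $R_1$ under this distribution satisfy*
$$R_0+R_1\ge c\rho\exp\Big(-\frac{K\rho R_0}{T\log T}\Big).$$

Together with Theorem 4.4, this determines the minimax regret.

**Corollary 5.2.** *For $T\ge n_0$ and $2\le S\le T$,*
$$c\sqrt{ST\log(eT/S)}\le\inf_\pi\sup_{\mathcal M(S)}R^\pi(T)\le K\sqrt{ST\log(eT/S)}.$$

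It also gives the price of a smaller stationary regret.

**Corollary 5.3.** *Let $T$ be large and $1\le\lambda\le c\sqrt{\log T}$. An algorithm with regret at most $\lambda\sqrt T$ on $f_0$ has regret at least $c\sqrt T\log T/\lambda$ on some sequence in $\mathcal M(2)$.*

For $\xi<2$, the proofs use only functions $b-\frac14\|x-z\|^\xi$. When $d=1$ these belong to the class $\mathcal U(1/4,1/4)$ of [8]. For $\xi\ge2$, our hard instances are peaks that need not be unimodal, and we do not claim the lower bound for the narrower class of [8].

## 6 Conclusion

The guarantee of [8] survives changes, drift and corruption of the reward function, and its logarithm is necessary once a change is possible. Three limitations remain. Our constants are large and grow exponentially with $d$. The environment cannot react to the algorithm. Finally, we do not know whether the logarithms multiplying $\eta$, $V$ and $P$ in Corollary 4.3 are needed.

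## Appendix A: Proofs

The standard facts (F1)–(F3) used below are stated in Section A.7.

### A.1 Proof of Theorem 4.1

We begin with the geometry of the candidates. Let $H_0=\lceil3+\xi^{-1}\log_2(2\kappa)\rceil$.

**Lemma A.1.** *(a) If $\Delta\ge2^{-L}$, then with probability at least $c$ some candidate has $G(y_j)\le\Delta/2$.*

*(b) For each $v>0$, at most $H_0$ far candidates have $G(y_j)\in(v,2v]$.*

**Proof.** Let $r_0=\|x-z\|$.

(a) Some arm is at distance at least $1/2$ from $z$, so (1) gives $2^{-L}\le\Delta\le\kappa(2r_0)^\xi$. Put $\beta=\min(1/4,(2\kappa)^{-1/\xi})$. The set $\{y\in\mathcal X:\|y-z\|\le\beta r_0\}$ has volume at least $(\beta r_0)^d$, and $G\le\Delta/2$ on it.

Distances from $x$ to this set lie in $[3r_0/4,5r_0/4]$, so it is covered by at most two shells centered at $x$. One of them, of index $j$, contains at least half its volume. This index satisfies $3r_0/4\le2^{-j}\le5r_0/2$. Hence the shell has volume at most $(5r_0)^d$, and
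$$j\le2+(L+\log_2\kappa)/\xi<H_0L.$$
The probability that $j$ is in the list and $y_j$ falls in the set is therefore at least $(\beta/5)^d/(2H_0(H_0+1))$.

(b) If $\|y-x\|\le r_0$, then $G(y)\le\kappa2^\xi\Delta$ by (1). Thus far candidates satisfy $\|y_j-x\|>r_0$. Let $y_j$ and $y_{j'}$ be far, with $j'\ge j+H_0$. Then $r_0<2^{-j'}$, so
$$\|y_{j'}-z\|\le2^{1-j'},\qquad\|y_j-z\|\ge2^{-j-2}.$$
By (1), $G(y_{j'})\le\kappa2^{\xi(3+j-j')}G(y_j)\le G(y_j)/2$. The two values cannot both lie in $(v,2v]$. ∎

Write $M=M_k$, so that $u_k=4\delta M$.

**Proof of (i).** The screening boundary equals $(9v-4v^{1/4})/\delta$ with $v=\delta^2s$, so it is at least $-4/\delta$. Each candidate's total score thus stays above $-5/\delta$. The confirmation total is at least $-2\delta M-1$. Finally, $5L/\delta+2\delta M+1\le u_k$.

For the other parts, fix a candidate $y$. Let $g=\Delta-G(y)$ and $d_t=\mu_t(y)-\mu_t(x)$. The hypothesis gives
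$$|d_t-g|\le\varepsilon(2\Delta-g)+\delta/2+2\eta_t.\tag{3}$$
When $\varepsilon\Delta\le\delta/4$, as in (ii) and (iii), it follows that
$$(1+\varepsilon)g-\delta-2\eta_t\le d_t\le(1-\varepsilon)g+\delta+2\eta_t.\tag{4}$$

**Proof of (ii).** Suppose the selected arm has $g<\delta$. By (4), the means of its $M$ confirmation scores sum to at most $2\delta M+2\eta\le3\delta M$. By (F1), it is accepted with probability at most $\exp(-\delta^2M/2)=\exp(-128L)$.

**Screening times.** Condition on the candidates. Consider the screening continued for $M$ rounds, or for all available rounds if there are fewer, independently of $Z$. Let $\nu_j$ be the number of comparisons of $y_j$, and let $\eta^{(j)}$ be the sum of $\eta_t$ over these comparisons.

Suppose that $y_j$ satisfies $d_t\le9\delta-h+2\eta_t$ in all rounds, for some $h\in[\delta,1]$. We claim that
$$h\,\mathbb E\nu_j\le20(\delta^2h)^{-1/3}+3\,\mathbb E\eta^{(j)}.\tag{5}$$
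Subtract $9\delta$ from each score of $y_j$. Each resulting increment is at least $-10$, so by the rejection rule their sum is at least $-4(\nu_j/\delta^2)^{1/4}-10$. Optional stopping gives
$$h\,\mathbb E\nu_j\le4\,\mathbb E\big[(\nu_j/\delta^2)^{1/4}\big]+10+2\,\mathbb E\eta^{(j)}.$$
Young's inequality gives $4(\nu/\delta^2)^{1/4}\le h\nu/4+5(\delta^2h)^{-1/3}$. Since $\delta^2h\le1$, (5) follows.

**Proof of (iii).** By Lemma A.1(a), we may condition on a list containing a candidate $y$ with $g\ge\Delta/2\ge16\delta$.

Number the screening rounds $1,\dots,M$, and put $\eta_i=0$ for $i>M$ in the following definition. Call $i$ *dirty* if $\eta_i+\dots+\eta_{i+s-1}>\delta s$ for some $s\ge1$. Choosing such intervals greedily from the left covers all dirty indices by disjoint intervals of total length at most $\eta/\delta\le4^k/2$. Given the past, the random pause therefore makes the comparisons of $y$ start at a non-dirty index with probability at least $1/2$.

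After such a start, (4) shows that the means of the first $s$ scores sum to at least $13\delta s$. Rejection then requires the centered sum to be at most $-4\delta s-4(s/\delta^2)^{1/4}$ for some $s$. Apply (F1) on each range $2^a\le\delta^2s<2^{a+1}$. The probability of rejection is at most
$$\sum_{a\in\mathbb Z}\exp\big(-4\cdot2^a-4\cdot2^{-a/2}\big)<\frac12.$$
So with probability at least $1/4$, the list is not exhausted within $M$ rounds.

Candidates with $g<7\delta$ satisfy (5) with $h=\delta$. The expected number of rounds spent on them or in pauses is at most
$$20L4^k+3\eta/\delta+L4^k\le23L4^k<M/8.$$
As $Z$ is uniform, a candidate with $g\ge7\delta$ is selected with probability at least $1/4-1/8=1/8$.

For such a candidate, the means of the first $s$ confirmation scores sum to at least $6\delta s-\delta M$. By (F1), with probability at least $1/2$ the centered sum never falls below $-\delta M$. The candidate is then accepted.

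**Proof of (iv).** For a far candidate, (3) gives $d_t\le-G(y_j)/2+\delta/2+2\eta_t$. Apply (5) with $h=\max(\delta,G(y_j)/2)$. With $\gamma_j=G(y_j)/(2\delta)$, we get
$$G(y_j)\,\mathbb E\nu_j\le\frac{40}\delta\min\big(\gamma_j,\gamma_j^{-1/3}\big)+6\,\mathbb E\eta^{(j)}.$$
By Lemma A.1(b), summing over far candidates gives at most $K/\delta+6\eta$. Candidate $j$ is selected with probability $\mathbb E\nu_j/M$, and confirmation lasts at most $M$ rounds. Including confirmation thus at most doubles the bound. ∎

### A.2 Proof of Theorem 4.2

Let $\Lambda=\sum_i\sqrt{L\tau_i}+L\sum_t\eta_t$. Assume $\varepsilon\le1/256$. Its value is chosen at the end, and no constant introduced before then depends on it.

A phase $\sigma$ has leader $x_\sigma$, level $m_\sigma$ and length $\ell_\sigma$. Let $\ell_{\sigma,i}$ be the number of its rounds in $J_i$. Define
$$U=\sum_\sigma u_{m_\sigma},\qquad I=\sum_{\sigma,i}\ell_{\sigma,i}\,G_i(x_\sigma).$$
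We bound the regret in terms of $I$ and $U$, and then bound each of these in terms of the other.

If $\sigma$ is followed by a phase of level $m$, the algorithm guarantees
$$\ell_\sigma\ge N_m/4,\qquad\text{hence}\qquad u_m\le2\sqrt{N_0\ell_\sigma}.\tag{6}$$
In particular, every level $m$ in use satisfies $m<L$ and $u_m\le K\sqrt{LT}\le K\Lambda$.

**Step 1: counting blocks.** Call a block $B$ *homogeneous* if it lies in one $J_i$, and then put $\eta(B)=\sum_{t\in B}\eta_t$. Write $u(B)=u_k$ for a block of level $k$.

By (6), the starts of phases of level at least $k$ are at least $N_k/4$ apart. Each integer therefore lies in at most five opened blocks of level $k$. Here blocks are counted at their full length, even if their phase ends early.

An opened block that is not homogeneous contains the right endpoint of some $J_i$. At level $k$, such blocks cover at most $N_k+\sum_i\min(\tau_i,2N_k)$ integers. Also $\sum_k\delta_k\min(\tau,2N_k)\le K\sqrt{L\tau}$. Summing over the levels in use gives
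$$\sum_{\substack{B\text{ opened,}\\ \text{homogeneous}}}\eta(B)\le5\Lambda,\qquad\sum_{\substack{B\text{ opened,}\\ \text{not homogeneous}}}u(B)\le K\Lambda.\tag{7}$$

We apply Theorem 4.1 to an opened block $B\subset J_i$ of level $k$ as follows. Condition on the history before $B$, and imagine that the phase continues to the end of $B$. Given that $B$ is active, and given the activation coins of the shorter blocks inside it, the rounds available to its test are fixed. They satisfy the hypothesis of the theorem, since $\tau_i\ge N_k$ implies $\sqrt{L/\tau_i}\le\delta_k/4$. The actual run of the test is an initial part of this imagined run.

**Step 2: the cost of the tests.** For $t\in J_i$, let $w_t=\sqrt{L/\tau_i}+\eta_t$, so that $\sum_tw_t\le\Lambda$. By (2), playing the leader $x$ has regret at most $2G_i(x)+2w_t$. A comparison of $y$ adds, in conditional expectation,
$$\tfrac12\big(\mu_t(x)-\mu_t(y)\big)\le G_i(y)+w_t.$$
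The left side is minus half the mean score. By Theorem 4.1(i) and (7), tests in non-homogeneous blocks therefore add at most $K\Lambda$ in expectation.

In homogeneous blocks, the terms $G_i(y)$ for arms that are not far sum to at most $K_0I$. For far arms, Theorem 4.1(iv) bounds the expected contribution of an opened block by $2^{k-m-2}(K2^k+12\eta(B))$. A phase of level $m$ has at most $4^{m-k}$ blocks of level $k$, and
$$\sum_{k\le m}4^{m-k}\,2^{k-m}\,2^k=(m+1)2^m\le u_m.$$
With (7), we conclude that
$$R^{\mathrm{SC}}(T)\le K(\mathbb EI+\mathbb EU+\Lambda).\tag{8}$$

**Step 3: a poor leader is replaced quickly.** We prove that, for a constant $K_1$,
$$\mathbb EI\le K_1(\mathbb EU+\Lambda).\tag{9}$$
Fix a phase $\sigma$ of level $m$. Intervals $J_i$ with $G_i(x_\sigma)<32\delta_m$ contribute at most $32u_m$ to $I$ during this phase.

For every other $i$, choose $k\le m$ with $32\delta_k\le G_i(x_\sigma)<64\delta_k$. Call the level-$k$ blocks of the phase that lie in $J_i$ *critical*. The critical blocks of a phase are disjoint and are determined at its start.

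At most $2N_k$ rounds of $\sigma\cap J_i$ lie outside critical blocks. They contribute at most
$$64\delta_k\min(\ell_{\sigma,i},2N_k)\le K\sqrt{N_0\ell_{\sigma,i}}.$$
Every nonempty intersection $\sigma\cap J_i$ begins at the start of $\sigma$ or at the start of $J_i$. Hence
$$\sum_{\sigma,i}\sqrt{N_0\ell_{\sigma,i}}\le U+\sum_i\sqrt{N_0\tau_i}\le U+32\Lambda.$$

An opened critical block contributes at most $64u(B)$ to $I$. There are two cases.

First suppose $\eta(B)>2^{k-1}$. Then $u(B)\le2048L\eta(B)$. The blocks of this kind that are completed within their phase are disjoint over the whole run, so they contribute at most $K\Lambda$. Each phase has at most one opened but uncompleted critical block, which contributes at most $64u_m$.

Now suppose $\eta(B)\le2^{k-1}$. The expected fraction of $B$ covered by shorter active blocks is at most $\sum_{k'<k}2^{k'-m-2}\le1/4$. By Markov's inequality, at least $2M_k$ rounds remain with probability at least $1/2$, independently of whether $B$ is active. If the imagined test accepts, the phase ends within $B$. By Theorem 4.1(iii), given the history before $B$, the phase thus ends within $B$ with probability at least $p\,u(B)/(8u_m)$.

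A phase ends in at most one of its critical blocks. Given the history at its start, the expected sum of $u(B)$ over its opened blocks of the second kind is therefore at most $8u_m/p$. Summing over phases proves (9).

**Step 4: bounding $U$.** Consider a move of level $k$ from $x$ to $y$, produced by a block contained in $J_i$. We call it

- *sound* if $G_i(y)\le G_i(x)-\delta_k$;
- *false* if it is not sound and $\varepsilon G_i(x)\le\delta_k/4$;
- *loose* otherwise.

Let $F$ be the sum of $u_{m_\sigma}$ over the phases that end with a false move. Using the activation probabilities, Theorem 4.1(ii) and (7),
$$\mathbb EF\le\mathbb E\sum_{\substack{B\text{ opened,}\\ \text{homogeneous}}}\frac{u(B)}4\Big(\mathbf 1\{\eta(B)>u(B)/8\}+\exp(-128L)\Big)\le11\Lambda.\tag{10}$$
We also used that these blocks have $\sum u(B)\le\sum_k5T\delta_k\le10T$.

Call a phase *inner* if it and its predecessor lie in the same $J_i$. Each $J_i$ meets at most three phases that are not inner. The sum of $\sqrt{N_0\ell_\sigma}$ over all such phases is thus at most $3\sum_i\sqrt{N_0\tau_i}\le96\Lambda$.

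For a phase $\sigma\subset J_i$, call $\Delta_\sigma=G_i(x_\sigma)$ its *gap*. Fix $A\ge64$. An inner phase of level $m$ is *low* if $\Delta_\sigma\le A\delta_m$. Let $U_{\rm low}$ be the contribution of the low phases to $U$. Every phase satisfies $\sqrt{N_0\ell_\sigma}\le u_{m_\sigma}$. For an inner phase that is not low,
$$\sqrt{N_0\ell_\sigma}=\sqrt{u_m\delta_m\ell_\sigma}\le\frac{u_m}8+2\delta_m\ell_\sigma\le\frac{u_m}8+\frac{2\Delta_\sigma\ell_\sigma}A.$$
By (6), it follows that
$$U\le N_0+2\sum_\sigma\sqrt{N_0\ell_\sigma}\le K\Lambda+\frac U4+\frac{4I}A+2U_{\rm low}.\tag{11}$$

To bound $U_{\rm low}$, list the phases contained in $J_i$. Cut the list into *runs* after every false or loose move. Within a run, gaps do not increase. Returning to level $m$ after a phase of level $m$ requires a move of level at most $m$, which lowers the gap by at least $\delta_m$. A run therefore has at most $A+1$ low phases of each level. If it has any, its contribution to $U_{\rm low}$ is at most $4Au_{m^*}$, where $m^*$ is the largest level of its low phases.

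From a low phase of level $m^*$ to the end of the run, all gaps are at most $A\delta_{m^*}$. Let $\sigma'$ be the last phase of the run. There are three cases.

*The run ends with a false move.* Each sound move made from that low phase onward has a level $k$ with $\delta_k\le A\delta_{m^*}$. A phase without a move raises the level. Hence $\delta_{m_{\sigma'}}\le A\delta_{m^*}$, that is, $u_{m^*}\le Au_{m_{\sigma'}}$.

*The run ends with a loose move of level $k$.* Then $\delta_k<4\varepsilon\Delta_{\sigma'}\le4\varepsilon A\delta_{m^*}$, and $N_k\le\ell_{\sigma'}$. Hence
$$u_{m^*}\le4\varepsilon Au_k=4\varepsilon A\delta_kN_k\le16\varepsilon^2A\,\Delta_{\sigma'}\ell_{\sigma'}.$$

*The run ends with neither.* This happens for at most one run in $J_i$. Since low phases are inner, (6) gives $u_{m^*}\le2\sqrt{N_0\tau_i}$.

Adding over all runs,
$$U_{\rm low}\le4A\big(AF+16\varepsilon^2AI+64\Lambda\big).$$
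Set $\varepsilon=A^{-2}$, so that $64A^2\varepsilon^2\le1/A$. Then (11) gives
$$U\le KA^2(\Lambda+F)+8I/A.$$
Choose $A=\max(64,16K_1)$. Taking expectations and using (9) and (10), we obtain $\mathbb EU\le KA^2\Lambda+\frac12\mathbb EU$. As $U$ is bounded, $\mathbb EU\le K\Lambda$. The theorem now follows from (8) and (9). ∎

### A.3 Proof of Corollary 4.3

Part (i) follows from Theorem 4.2 and the Cauchy–Schwarz inequality.

For the other parts, let $v_1,\dots,v_{T-1}\ge0$ and $\alpha>0$. From left to right, choose maximal intervals $J_i$ satisfying
$$\sum_{t:\ t,t+1\in J_i}v_t\le(L/\tau_i)^\alpha.$$
By maximality, every interval but the last has $(L/(2\tau_i))^\alpha\le\sum_{t\in J_i}v_t$. With $\theta=1/(2+2\alpha)$, Hölder's inequality gives
$$\sum_{i<S}\sqrt{L\tau_i}\le L\Big(\frac TL\Big)^{1-\theta}\Big(\sum_{i<S}(L/\tau_i)^\alpha\Big)^\theta\le2T\Big(\frac LT\sum_tv_t\Big)^\theta.$$
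The last interval adds at most $\sqrt{LT}$. Let $G_i=\mu_s^\star-\mu_s$, where $s$ is the first round of $J_i$.

For (ii), take $\alpha=1/2$ and $v_t=\|\mu_{t+1}-\mu_t\|_\infty$.

For (iii), there is $K'=K'(\varepsilon,\xi)$ such that $|a^\xi-b^\xi|\le\varepsilon b^\xi+K'|a-b|^\xi$ for all $a,b\ge0$. Indeed, the first term suffices when $|a-b|$ is at most a small multiple of $b$, and the second suffices otherwise. Take $\alpha=1/(2\xi)$ and $v_t=(K'C)^{1/\xi}\|z_{t+1}-z_t\|$.

In both cases (2) holds with $\eta_t=0$, and Theorem 4.2 gives the claim. ∎

### A.4 Proof of Theorem 4.4

We may assume that $T$ is large. The leftover rounds cost at most $T^{1/4}$, and we ignore them.

Let $r_h(a)$ be the expected regret of $\mathrm{SC}[h]$ over the first $a$ periods, and let $r_h$ be its value over all periods. Theorem 4.2, applied to each restart, and the Cauchy–Schwarz inequality give
$$r_h\le K\sqrt{(S+T/h)\,T\log h}.\tag{12}$$

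Consider the process in which the alarm is ignored. Let $r(a)$ be its sum of $\mu_t^\star-\mu_t(x(t))$ over the first $a$ periods. The variable $\widehat Y_h(a)$ is an unbiased estimate of the expected reward of $\mathrm{SC}[h]$ over these periods. It is a sum of independent terms in $[0,LT^{3/4}]$, of total variance at most $LT^{7/4}$.

Apply Bernstein's inequality to $\widehat Y_h(a)$ and (F1) to $Y(a)$, and take a union bound. Outside an event of probability $K/T$,
$$\big|\widehat Y_h(a)-Y(a)-r(a)+r_h(a)\big|\le2T^{0.9}\quad\text{for all }a,h.\tag{13}$$
Let $a^*$ be the period of the alarm, or the last period if there is none. On (13), we have $r(a^*)\le\min_hr_h+6T^{0.9}$, and an alarm implies $r(a^*)\ge T^{0.9}$.

Each period starts $\mathrm{SC}[h]$ afresh, so the rewards of all choices of $h$ can be drawn in advance. By (F2), the expected regret after an alarm is at most $\min_hr_h+K\sqrt{TnQ\log Q}$. Therefore
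$$R^{\mathrm{SC}'}(T)\le\mathbb Er(a^*)+\mathbb P[\text{alarm}]\,\big(\min_hr_h+KT^{0.9}\big).\tag{14}$$

If $S\ge T^{0.8}$, take a power of two $h\in[2T/S,4T/S)$. Then $h\le n$, and (14) is at most $2r_h+KT^{0.9}$. The claim follows from (12) and $T^{0.9}\le\sqrt{ST}$.

If $S<T^{0.8}$, condition on the set of trial periods. The main copy of SC then faces an initial part of a sequence in $\mathcal M(S)$. The trials take at most $\sqrt T$ rounds in expectation, so $\mathbb Er(a^*)\le K\sqrt{STL}$. Markov's inequality gives
$$\mathbb P[\text{alarm}]\le K\sqrt{STL}\,/\,T^{0.9}.$$
By (12), $r_n\le K(\sqrt{STL}+T^{0.9})$. Thus (14) is at most $K\sqrt{STL}$. In this range of $S$ we have $L\le K\log(eT/S)$. ∎

### A.5 Proof of Theorem 5.1

**The alternatives.** For $h\in\{1/2,1/4,\dots\}$, let $z_h=z_0+(h,0,\dots,0)$. For an arm $x$, write $r=\|x-z_0\|$ and $r'=\|x-z_h\|$. Define
$$f_h=\frac12+\frac{h^\xi-\Gamma_h}4,\qquad
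\Gamma_h(x)=\begin{cases}(r')^\xi,&\xi<2,\\ (h^\xi+r^\xi)\min\{1,(2r'/h)^\xi\},&\xi\ge2.\end{cases}$$
All these functions $f_h$ take values in $[1/4,3/4]$, as does $f_0$. For $\xi\ge2$, considering separately $r'\ge h/2$ and $r'<h/2$ gives
$$2^{-\xi}(r')^\xi\le\Gamma_h(x)\le2\cdot3^\xi(r')^\xi.$$
So $f_h$ is a peak in both cases. Since $\max(r,r')\ge h/2$, the regrets of any arm under $f_0$ and under $f_h$ sum to at least $ch^\xi$.

Next we show that, for every arm $x$,
$$\sum_h h^{-\xi}\big(f_h(x)-f_0(x)\big)^2\le Kr^\xi.\tag{15}$$
Note that $4(f_h-f_0)=h^\xi+r^\xi-\Gamma_h$, which vanishes at $r=0$. Assume $r>0$.

If $\xi\ge2$, the difference vanishes unless $r'<h/2$, which forces $h/2<r<3h/2$. At most two values of $h$ contribute, each at most $Kr^\xi$.

If $\xi<2$, put $a=\min(r,h)$ and $b=\max(r,h)$. Then $|r'-b|\le a$, so $|f_h-f_0|\le K(a^\xi+ab^{\xi-1})$. Hence
$$\frac{(f_h-f_0)^2}{h^\xi r^\xi}\le K\big((a/b)^\xi+(a/b)^{2-\xi}\big).$$
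The sum over dyadic $h$ is bounded by convergent geometric series. This proves (15).

**The distribution.** Let $J=\lfloor\log_2T/(4\xi)\rfloor$, and take $n_0$ large enough that $J\ge1$. Draw $h$ uniformly from $\{2^{-1},\dots,2^{-J}\}$. Put $\ell=\lceil\rho h^{-\xi}\rceil$, which is at most $T$. There are $\lfloor T/\ell\rfloor\ge Th^\xi/(4\rho)$ consecutive disjoint windows of length $\ell$. Draw one of them, $W$, uniformly. The reward function is $f_0$ before $W$, and $f_h$ from the start of $W$ onward.

**Change of measure.** Let $\mathbb P_0$ and $\mathbb P_{h,W}$ be the laws of the history up to the end of $W$, under $f_0$ and under this alternative. The divergence between Bernoulli laws with means in $[1/4,3/4]$ is at most six times the squared difference of the means. The chain rule gives
$$D_{h,W}:=\mathrm{KL}(\mathbb P_0,\mathbb P_{h,W})\le6\,\mathbb E_0\sum_{t\in W}(f_h-f_0)^2(x(t)).$$
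By (15), the average of $D_{h,W}$ over $(h,W)$ is at most
$$\frac{24\rho}{JT}\,\mathbb E_0\sum_{t=1}^T\sum_hh^{-\xi}(f_h-f_0)^2(x(t))\le\frac{K\rho R_0}{T\log T}.$$

On every history, the regrets over $W$ computed with $f_0$ and with $f_h$ sum to at least $c\ell h^\xi\ge c\rho$. By (F3), the regret $R_{h,W}$ under the alternative therefore satisfies
$$R_0+R_{h,W}\ge\tfrac12c\rho\exp(-D_{h,W}).$$
Averaging and applying Jensen's inequality proves the theorem. ∎

### A.6 Proofs of Corollaries 5.2 and 5.3

The upper bound in Corollary 5.2 is Theorem 4.4. For the lower bound, apply Theorem 5.1 with a horizon $n\ge n_0$ and $\rho=\sqrt{n\log n}$. Either $R_0\ge\rho$, or the exponential factor is bounded below by a constant. So under the equal mixture of the constant sequence $f_0$ and the distribution of the theorem, every algorithm has average regret at least $c\sqrt{n\log n}$.

Take $q=\min(\lfloor S/2\rfloor,\lfloor T/n_0\rfloor)$ periods of length $n=\lfloor T/q\rfloor$. Draw from this mixture independently in each period, and keep the last function in the leftover rounds. The resulting sequence belongs to $\mathcal M(S)$.

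The history before a period is independent of the draw for that period, so the lower bounds add up to $cq\sqrt{n\log n}$. Since $q\ge cS$ and $n\ge\max(3,T/S)$, this is at least $c\sqrt{ST\log(eT/S)}$.

For Corollary 5.3, take $\rho=\sqrt T\log T/\lambda$. Theorem 5.1 gives
$$R_1\ge c\sqrt T\log T/\lambda-\lambda\sqrt T.$$
When $\lambda$ is at most a small enough multiple of $\sqrt{\log T}$, the second term is at most half the first. ∎

### A.7 Technical results

**(F1)** *Maximal Azuma–Hoeffding inequality.* Let $W_s$ be the sum of the first $s$ terms of an adapted sequence in $[-1,1]$, each centered at its conditional mean. For $a>0$,
$$\mathbb P\big[\max_{s\le n}W_s\ge a\big]\le\exp(-a^2/(2n)),$$
and the same bound holds for $-W_s$.

**(F2)** *Exp3* [1, Corollary 3.2]. Consider $Q\ge2$ actions, a known number $N$ of rounds, and rewards in $[0,1]$ fixed in advance. Suitably tuned, Exp3 has expected regret at most $2.63\sqrt{NQ\log Q}$ against the best action.

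**(F3)** *Bretagnolle–Huber inequality* [7, Lemma 2.6]. For probability measures $\mathbb P$ and $\mathbb P'$,
$$\int\min(d\mathbb P,d\mathbb P')\ge\tfrac12\exp\big(-\mathrm{KL}(\mathbb P,\mathbb P')\big).$$
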